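# Sharp Bounds on the Number of Active Blocks for Constraint-reduced AHO Directions in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint reduction assembles the Schur complement matrix of an interior point method from a subset of the diagonal blocks of a semidefinite program. We determine how many blocks the AHO direction needs at a worst-case iterate. The retained blocks may be reweighted, and the reduced matrix must solve the Newton equation for every right-hand side with relative residual $\varepsilon\le 1/4$ in the local norm.

For $m\ge3$ equality constraints and the spectral-norm neighborhood of radius $\gamma<1$, there are three regimes. The count has order $\min\{m^2,\,m/((4-5\gamma)\varepsilon)^2\}$ if $\gamma<4/5$. It is $\binom m2+\Theta(\min\{m^2,m/\varepsilon^2\})$ if $\gamma=4/5$, and exactly $m^2$ if $\gamma>4/5$. The HKM direction has no such transition. In a Frobenius-norm neighborhood of fixed radius $\beta\in(0,1)$, the AHO count has order $\min\{m^2,m/\varepsilon^2\}$, and it equals $m^2$ if $\varepsilon<\beta/(60m^3)$. The upper bounds are existence statements. The lower bounds use blocks of order at most three.

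**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, AHO direction, Sparsification, Lower bounds.

**AMS Classification:** 90C22, 65K05, 90C51

## 1 Introduction

An interior point method (IPM) for semidefinite programming (SDP) spends much of its time assembling an $m\times m$ Schur complement matrix. For block-diagonal data, this matrix is a sum with one term per block. Constraint reduction keeps only the terms of some *active* blocks. In this work, we ask how small the active set can be for the AHO direction.

The choice of direction matters. For the HKM direction [2, 3, 4], every term is symmetric and positive semidefinite. For the AHO direction [1], the terms are in general nonsymmetric. Monteiro and Zanjácomo [6] showed that the AHO direction exists in the spectral-norm neighborhood of radius $1/2$, while Todd et al. [7] gave an interior point at which it is not well defined. Monteiro [5] and Potra and Sheng [8] analyzed it in narrow Frobenius-norm neighborhoods.

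Constraint reduction was first developed for linear programming; see Tits et al. [9] and their references. Park and O'Leary [10] applied it to SDP with the HKM direction. Park [11] then introduced a reduced AHO direction, which avoids the Lyapunov equations of the omitted blocks. Using it in the corrector step, he proved polynomial global convergence, and superlinear local convergence under strict complementarity and nondegeneracy. His algorithm adds blocks until an accuracy test is passed, and [11] gives no bound on their number.

The closest earlier results on such counts come from matrix sparsification. Batson et al. [12] and de Carli Silva et al. [13] showed that $O(m/\varepsilon^2)$ reweighted terms approximate any sum of positive semidefinite $m\times m$ matrices. This covers the HKM direction. Reis and Rothvoss [14] obtained sparsifiers by partial coloring, and Lau et al. [15] and Friedland [16] obtained sparsifiers that also preserve linear equations. On the other hand, Ivanov et al. [17] constructed sums of nonsymmetric rank-one matrices that need order $m^2$ terms. These results do not say which behavior AHO matrices have.

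We settle this question for a scheme that extends the one in [11] by allowing weights on the active blocks. Let $K_\infty(m,\gamma,\varepsilon)$ be the worst-case number of blocks needed in the spectral-norm neighborhood of radius $\gamma$. Here one reduced matrix must give relative residual $\varepsilon$, in the local norm, for all right-hand sides. For $m\ge3$ and $0<\varepsilon\le1/4$, we prove

$$
K_\infty(m,\gamma,\varepsilon)=
\begin{cases}
\Theta\Big(\min\Big\{m^2,\ \dfrac{m}{(4-5\gamma)^2\varepsilon^2}\Big\}\Big), & 0\le\gamma<4/5,\\[2mm]
\dbinom m2+\Theta\Big(\min\Big\{m^2,\ \dfrac m{\varepsilon^2}\Big\}\Big), & \gamma=4/5,\\[2mm]
m^2, & 4/5<\gamma<1,
\end{cases}
\tag{1}
$$

with absolute constants. At fixed accuracy, the count therefore passes from $\Theta(m)$ through $m^2/2+O(m)$ to exactly $m^2$. The last value is the trivial dimension bound, so in that regime a tolerance saves no block at all. The HKM count stays linear in $m$ for every fixed $\gamma<1$.

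Two further results concern the specific choices made in [11]. First, in the Frobenius-norm neighborhoods used there, the AHO count has order $\min\{m^2,m/\varepsilon^2\}$ for every fixed radius $\beta\in(0,1)$. For $\varepsilon<\beta/(60m^3)$, we give a well-conditioned example in which AHO needs $m^2$ blocks while HKM is exact with $m$. Second, we treat the original unweighted scheme. For fixed $m$, $\varepsilon$ and $\gamma<4/5$, a positive fraction of a large family of blocks can always be omitted. For $\gamma\ge4/5$, there are examples with $m=2$ and arbitrarily many blocks in which none can be omitted, even if the choice depends on the nonzero right-hand side.

All of these bounds concern a single iterate. We do not claim that a particular IPM visits the worst iterates, or that the weights can be found faster than the full matrix.

Sect. 2 defines the weighted directions and their accuracy. Sect. 3 studies one AHO block. We prove the upper bounds in Sect. 4 and the lower bounds in Sect. 5, and we conclude in Sect. 6.

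| Symbol | Meaning |
|---|---|
| $\mathcal S^n,\ \mathcal S^n_+,\ \mathcal S^n_{++}$ | Symmetric, positive semidefinite, and positive definite matrices of order $n$ |
| $A\bullet B$ | $\operatorname{tr}(AB^T)$ |
| $\operatorname{symm}(A)$ | $(A+A^T)/2$ |
| $\Vert A\Vert,\ \Vert A\Vert_F$ | Spectral and Frobenius norms |
| $\mathcal L_Z(Y)$ | $ZY+YZ$ |
| $e_i$ | The $i$-th coordinate vector |
| $\operatorname{nnz}(w)$ | The number of nonzero entries of $w$ |

Table 1: Notation.

## 2 Weighted Constraint-reduced Directions

We consider the pair

$$
\begin{aligned}
&\text{Primal SDP:} &&\min_X\ C\bullet X\quad\text{s.t. } \mathcal AX=b,\ \ X\succeq0,\\
&\text{Dual SDP:} &&\max_{y,Z}\ b^Ty\quad\text{s.t. } \mathcal A^*y+Z=C,\ \ Z\succeq0,
\end{aligned}
$$

where $\mathcal AX=(A_i\bullet X)_{i=1}^m$. The data and the iterate $X,Z\succ0$ have $q$ diagonal blocks, denoted by $A_{ij}$, $X_j$ and $Z_j$. We define

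$$
W=Z^{1/2}XZ^{1/2},\qquad S_i=Z^{-1/2}A_iZ^{-1/2},
$$

with blocks $W_j$ and $S_{ij}$. We also define $m\times m$ matrices by

$$
(M_j)_{il}=A_{ij}\bullet\mathcal L_{Z_j}^{-1}\mathcal L_{X_j}(A_{lj}),\qquad (H_j)_{il}=S_{ij}\bullet S_{lj}.
$$

Then $M=\sum_jM_j$ is the AHO Schur complement matrix, and $H=\sum_jH_j$ is the Hessian of the dual logarithmic barrier.

**Assumption 1 (Regularity).** *The $A_i$ are linearly independent, or equivalently $H\succ0$, and $M$ is nonsingular.*

An *instance* is a tuple $(A_1,\dots,A_m,X,Z)$ satisfying Assumption 1. By [11, Lemma 2.1], the reduced AHO direction with centering parameter $\mu$ satisfies

$$
\mathcal A\Delta X=r_p,\qquad \mathcal A^*\Delta y+\Delta Z=R_d,\qquad
\mathcal L_X(\Delta Z)+\mathcal L_Z(\Delta X+\Xi)=R_c. \tag{2}
$$

Here $r_p$ and $R_d$ are the primal and dual residuals, $R_c=2\mu I-XZ-ZX$, and $\Xi$ is a symmetric perturbation. The reduction criteria of [11] bound $\|Z^{1/2}\Xi Z^{1/2}\|_F$. The next lemma identifies the smallest value of this quantity for a given $\Delta y$. Let

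$$
r=r_p+\mathcal A\mathcal L_Z^{-1}\big(\mathcal L_X(R_d)-R_c\big).
$$

**Lemma 2.1 (Least perturbation).** *For fixed $\Delta y$, the minimum of $\|Z^{1/2}\Xi Z^{1/2}\|_F$ over the symmetric solutions $(\Delta X,\Delta Z,\Xi)$ of (2) is $\|H^{-1/2}(M\Delta y-r)\|$.*

*Proof.* Eliminating $\Delta Z$ and $\Delta X$ turns (2) into $\mathcal A\Xi=M\Delta y-r$. These equations prescribe the inner products of $Z^{1/2}\Xi Z^{1/2}$ with $S_1,\dots,S_m$, whose Gram matrix is $H$. The claim is the formula for the least-norm solution. □

For weights $w\in\mathbb R^q$, we compute $\Delta y$ from

$$
\widehat M\Delta y=r,\qquad \widehat M=\sum_{j=1}^qw_jM_j,
$$

and we write $E=\widehat M-M$. Block $j$ is *active* if $w_j\ne0$. The reduced equation of [11] is the case $w\in\{0,1\}^q$.

**Definition 2.1 (Accuracy).** *Let $0<\varepsilon<1$. The weights $w$ are $\varepsilon$-accurate if $\widehat M$ is nonsingular and*

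$$
\|H^{-1/2}(M\widehat M^{-1}r-r)\|\le\varepsilon\|H^{-1/2}r\|\qquad\text{for all } r\in\mathbb R^m.
$$

By Lemma 2.1, this says that the least perturbation is at most $\varepsilon$ times the one obtained with $\Delta y=0$. In an infeasible IPM, every $r$ arises for some $b$, so the definition is the natural one for weights chosen from $(\mathcal A,X,Z)$. Some such uniformity is needed. If the exact solution $\Delta y$ were known in advance, $m$ weighted blocks would already reproduce the vector $M\Delta y$.

For a matrix $T$, let $\|T\|_H=\|H^{-1/2}TH^{1/2}\|$. This is the operator norm induced by $r\mapsto\|H^{-1/2}r\|$.

**Lemma 2.2 (Accuracy and relative error).** *If $\|EM^{-1}\|_H\le\varepsilon/2$, then $w$ is $\varepsilon$-accurate. Conversely, if $w$ is $\varepsilon$-accurate, then*

$$
\|EM^{-1}\|_H\le\frac{\varepsilon}{1-\varepsilon},\qquad \operatorname{tr}(\widehat MM^{-1})>\frac m2 .
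$$

*Proof.* If $\|T-I\|_H\le t<1$, then $\|T^{-1}-I\|_H\le t/(1-t)$. Apply this to $T=\widehat MM^{-1}$ and to $T=M\widehat M^{-1}$. For accurate weights, every eigenvalue $\zeta$ of $M\widehat M^{-1}$ satisfies $|\zeta-1|<1$, so $\operatorname{Re}(1/\zeta)>1/2$. This gives the trace bound. □

For radii $\gamma,\beta\in[0,1)$, we use the neighborhoods

$$
\mathcal N_\infty(\gamma,\tau)=\{(X,Z):\|W-\tau I\|\le\gamma\tau\},\qquad
\mathcal N_F(\beta,\tau)=\{(X,Z):\|W-\tau I\|_F\le\beta\tau\}.
$$

Replacing $X$ by $X/\tau$ does not change which weights are accurate. We therefore set $\tau=1$ and omit it.

Let $K_\infty(m,\gamma,\varepsilon)$ be the least $k$ such that every instance in $\mathcal N_\infty(\gamma)$ with $m$ constraints has $\varepsilon$-accurate weights with $\operatorname{nnz}(w)\le k$. The number and orders of the blocks are unrestricted. We define $K_F(m,\beta,\varepsilon)$ in the same way for $\mathcal N_F(\beta)$. By Carathéodory's theorem for cones, $M$ is a nonnegative combination of at most $m^2$ of the $M_j$. Thus,

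$$
K_\infty\le m^2,\qquad K_F\le m^2. \tag{3}
$$

Our upper bounds use nonnegative weights, and our lower bounds hold for all real weights.

## 3 Scaled AHO Blocks

In this section, we express $M_j$ through a bilinear form and bound the form from below. We then construct small blocks on which that bound is nearly attained. Throughout, $(X,Z)$ is a positive definite pair of any order $n$.

**Lemma 3.1 (Scaled form).** *For each $S\in\mathcal S^n$, there is a unique matrix $G$ such that $G+G^T=S$ and $ZG$ is symmetric. It depends linearly on $S$. Define*

$$
\phi(S,S')=2\operatorname{tr}(G^TWS').
$$

*Then the following hold.*

*(a) $A\bullet\mathcal L_Z^{-1}\mathcal L_X(A')=\phi(S,S')$ for $A=Z^{1/2}SZ^{1/2}$ and $A'=Z^{1/2}S'Z^{1/2}$.*

*(b) $\operatorname{tr}G^2>0$ if $S\ne0$, and $|\phi(S,S')|\le\sqrt2\,\|W\|\,\|S\|_F\|S'\|_F$.*

*(c) Any $W\succ0$, together with any $G$ having distinct real eigenvalues, arises in this way from some $X,Z\succ0$.*

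*Proof.* Write $G=Z^{-1/2}YZ^{1/2}$. Then $ZG$ is symmetric exactly when $Y$ is, and in that case $G+G^T=Z^{-1/2}\mathcal L_Z(Y)Z^{-1/2}$. So the unique choice is $Y=\mathcal L_Z^{-1}(A)$. Since $\mathcal L_Z$ is self-adjoint,

$$
A\bullet\mathcal L_Z^{-1}\mathcal L_X(A')=2\operatorname{tr}(YXA')=2\operatorname{tr}(G^TWS').
$$

Next, $\operatorname{tr}G^2=\|Y\|_F^2$, so $\|S\|_F^2=2\|G\|_F^2+2\operatorname{tr}G^2\ge2\|G\|_F^2$. This standard Lyapunov estimate (compare [5, 18]) gives (b).

For (c), write $G=V\Lambda V^{-1}$ with $\Lambda$ diagonal. Take $Z=(VV^T)^{-1}$ and $X=Z^{-1/2}WZ^{-1/2}$. Then $ZG=V^{-T}\Lambda V^{-1}$ is symmetric. □

In both neighborhoods $\|W\|\le2$, so

$$
|x^TM_jz|\le3\,(x^TH_jx)^{1/2}(z^TH_jz)^{1/2}\qquad(x,z\in\mathbb R^m). \tag{4}
$$

By the Cauchy–Schwarz inequality, (4) also holds when $M_j$ and $H_j$ are summed over any set of blocks.

**Lemma 3.2 (Coercivity).**

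*(a) If $\|W-I\|\le\gamma<1$, then for all $S$,*

$$
\phi(S,S)\ge\sigma\|S\|_F^2+\gamma\operatorname{tr}G^2,\qquad\text{where }\ \sigma:=1-\tfrac54\gamma .
$$

*(b) If $\|W-I\|_F\le\beta<1$ and $c=(1-\beta)/2$, then $\phi(S,S)\ge c\|S\|_F^2$ on a subspace of $\mathcal S^n$ of codimension at most $c^{-2}$.*

*Proof.* Use an orthonormal basis in which $W=\operatorname{diag}(\omega_i)$, and write $G=(g_{il})$. Then

$$
\phi(S,S)=2\sum_{i,l}\omega_ig_{il}(g_{il}+g_{li}),\qquad \|S\|_F^2=2\sum_{i,l}g_{il}(g_{il}+g_{li}).
$$

For $c\le\min_i\omega_i$ and $s_*\ge0$, put $s_i=\sqrt{\omega_i-c}$. We obtain

$$
\phi(S,S)-c\|S\|_F^2-s_*^2\operatorname{tr}G^2
=\sum_{i,l}\Big[s_i^2g_{il}^2+s_l^2g_{li}^2+(s_i^2+s_l^2-s_*^2)g_{il}g_{li}\Big]. \tag{5}
$$

The $(i,l)$ term is nonnegative if $|s_i^2+s_l^2-s_*^2|\le2s_is_l$. This condition says that $s_i,s_l,s_*$ satisfy the three triangle inequalities.

For (a), take $c=\sigma$ and $s_*=\sqrt\gamma$. All $s_i$ lie in $[s_*/2,\,3s_*/2]$, so every term of (5) is nonnegative.

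For (b), take $s_*=\sqrt{1-c}$. All $s_i$ are at least $\sqrt c$, so $s_i+s_*\ge1$ and $|s_i-s_*|\le|\omega_i-1|$. Call $i$ *exceptional* if $|\omega_i-1|>\sqrt c$. There are at most $1/c$ exceptional indices.

Suppose that $l$ is not exceptional. Then $|s_l-s_*|\le\sqrt c\le s_i$ for every $i$. In particular $s_*\le2s_l$, so

$$
(s_l+s_*)^2\ge2(1-c)\ge1+\beta-c\ge s_i^2 .
$$

Thus a term of (5) can be negative only if both of its indices are exceptional. The linear equations $g_{il}=0$ for these pairs define the required subspace. □

From now on, $\sigma$ always denotes $1-5\gamma/4$.

Our examples consist of copies of small blocks. A *template* is a pair $(X,Z)$ together with two symmetric matrices $D_1,D_2$ of the same order. It defines $2\times2$ matrices $B$ and $\Gamma$ by

$$
B_{kl}=\phi(D_k,D_l),\qquad\Gamma_{kl}=D_k\bullet D_l .
$$

For $u,v\in\mathbb R^m$, a *copy along $(u,v)$* is a block with $(X_j,Z_j)=(X,Z)$ and $S_{ij}=u_iD_1+v_iD_2$. With $U=[u,v]$, it has

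$$
M_j=UBU^T,\qquad H_j=U\Gamma U^T. \tag{6}
$$

Any collection of copies lies in $\mathcal N_\infty(\gamma)$ if the template does. The *scalar template* $X=Z=D_1=D_2=1$ has $W=1$, and all entries of its $B$ and $\Gamma$ equal $1$.

**Lemma 3.3 (Extremal template).** *Let $|\sigma|\le1/100$ and $0<\rho\le1/100$. There is a template of order three in $\mathcal N_\infty(\gamma)$ with $\Gamma\succ0$, $\Gamma_{11}=\Gamma_{22}=1$, and*

$$
\sigma<B_{11}\le\sigma+\frac{\rho}{16},\qquad B_{22}=1-\gamma,\qquad B_{12}\ge0.16,\qquad B_{21}\le-0.1 .
$$

*Proof.* Let $a=\sqrt{3+\rho}$ and

$$
W=\operatorname{diag}(1-\gamma,\,1-\gamma,\,1+\gamma),\qquad
G=\begin{bmatrix}0&a&0\\a&0&3\\0&-1&0\end{bmatrix}.
$$

The eigenvalues of $G$ are $0$ and $\pm\sqrt\rho$, so Lemma 3.1(c) supplies $X$ and $Z$. For $S=G+G^T$,

$$
\|S\|_F^2=8(4+\rho),\qquad \phi(S,S)=8\big(4-5\gamma+\rho(1-\gamma)\big).
$$

Set $D_1=S/\|S\|_F$ and $D_2=(e_1e_2^T+e_2e_1^T)/\sqrt2$. Then

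$$
B_{11}-\sigma=\frac{\rho\gamma}{4(4+\rho)},\qquad \Gamma_{12}=\frac a{\sqrt{a^2+1}}\in\Big(\frac{\sqrt3}2,\,1\Big).
$$

Since $WD_2=(1-\gamma)D_2$, we have $\phi(S',D_2)=(1-\gamma)\,S'\bullet D_2$ for every $S'$. Hence $B_{22}=1-\gamma$. Also $B_{12}=(1-\gamma)\Gamma_{12}\ge0.16$, because $\gamma\le0.808$.

Finally, $\operatorname{symm}(B)-\sigma\Gamma\succeq0$ by Lemma 3.2(a), and $B_{22}-\sigma=\gamma/4$. Therefore,

$$
|B_{12}+B_{21}|\le2|\sigma|+2\sqrt{(B_{11}-\sigma)(B_{22}-\sigma)}\le0.02+\tfrac14\sqrt\rho\le0.045 .
$$

This gives the bound on $B_{21}$. □

**Lemma 3.4 (Normal forms).** *Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.*

*(a) For arbitrarily large $L$, there is a template of order three in $\mathcal N_\infty(4/5)$ with $B=I+LJ$ and $\Gamma=\operatorname{diag}(h_1,h_2)$, where $h_1\ge h_2>0$.*

*(b) For $4/5<\gamma<1$, there is a template of order three in $\mathcal N_\infty(\gamma)$ with $\Gamma\succ0$ and $B=\begin{bmatrix}0&1+s\\1-s&0\end{bmatrix}$ for some $s\ne0$.*

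*Proof.* A change of basis in the span of $D_1,D_2$ replaces $B$ and $\Gamma$ by $T^TBT$ and $T^T\Gamma T$, where $T$ is nonsingular. It multiplies the skew-symmetric part of $B$ by $\det T$.

For (a), use Lemma 3.3 with $\sigma=0$. By Lemmas 3.1(b) and 3.2(a), $\operatorname{symm}(B)\succ0$. Its determinant is at most $B_{11}B_{22}\le\rho/80$. Choose $T$ with $\det T>0$ that turns $\operatorname{symm}(B)$ into $I$ and $\Gamma$ into an ordered diagonal matrix. Then

$$
L=\tfrac12(B_{12}-B_{21})\det T\ge0.13\sqrt{80/\rho},
$$

which tends to infinity as $\rho\to0$.

For (b), the neighborhoods are nested, so we may decrease $\gamma$ until $-1/100\le\sigma<0$. Lemma 3.3 with $\rho=|\sigma|$ gives $B_{11}<0<B_{22}$ and $B_{12}\ne B_{21}$. So $\operatorname{symm}(B)$ is congruent to $e_1e_2^T+e_2e_1^T$, and the skew-symmetric part remains nonzero. □

## 4 Upper Bounds

We first sparsify a positive semidefinite sum while preserving linear equations, in Lemma 4.1. The equations are then used in two ways. In Lemma 4.2, they protect the small singular values of $M$. At $\gamma=4/5$, they make the relative error matrix symmetric. Blocks with $A_{1j}=\dots=A_{mj}=0$ contribute nothing, so we give them weight zero and disregard them when applying Lemma 4.1.

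Sparsification under linear equations is known; see [15, Theorem 1.2] and [16, Theorem 3.1]. We need a form in which each equation costs one additional term, and we include a proof for completeness. It uses the barrier potential of [12] and the partial coloring scheme of [14, 15].

**Lemma 4.1 (Sparsification with linear equations).** *Let $P_1,\dots,P_q\in\mathcal S^d_+$ be nonzero, with $P=\sum_jP_j\succ0$. Let $\mathcal V\subseteq\mathbb R^q$ be a subspace of codimension at most $k$, and let $0<\delta\le1$. Then there is $w\ge0$ such that*

$$
w-\mathbf 1\in\mathcal V,\qquad \pm\sum_j(w_j-1)P_j\preceq\delta P,\qquad \operatorname{nnz}(w)\le k+\frac{180^2d}{\delta^2}.
$$

*Proof.* After a congruence, we may assume $P=I$.

*Step 1.* Let $Q_1,\dots,Q_N\in\mathcal S^d_+$ be nonzero with $\sum_jQ_j\preceq I$. Let $\mathcal V'\subseteq\mathbb R^N$ have codimension at most $k$, and let $0<\theta\le1/2$. We claim that some $x\in[-1,1]^N\cap\mathcal V'$ satisfies

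$$
\Big\|\sum_jx_jQ_j\Big\|\le3\theta,\qquad \#\{j:|x_j|<1\}\le k+\frac{8d}{\theta^2}. \tag{7}
$$

Put $Q_j^\pm=\operatorname{diag}(Q_j,\pm Q_j)$ and

$$
T(x)=\sum_j\big(x_jQ_j^-+\theta(1-x_j^2)Q_j^+\big),\qquad
\Phi(x,\lambda)=\lambda+\frac{\theta^2}{2d}\operatorname{tr}\big(\lambda I-T(x)\big)^{-1}.
$$

Minimize $\Phi$ over $x\in[-1,1]^N\cap\mathcal V'$ and $\lambda>\lambda_{\max}(T(x))$. The sublevel sets are compact, so a minimizer $(x,\lambda)$ exists. It satisfies

$$
\Big\|\sum_jx_jQ_j\Big\|\le\lambda_{\max}(T(x))\le\Phi(x,\lambda)\le\Phi(0,2\theta)\le3\theta .
$$

Let $Y=(\lambda I-T(x))^{-1}$. Stationarity in $\lambda$ gives $\operatorname{tr}Y^2=2d/\theta^2$, and hence $\operatorname{tr}Y\le2d/\theta$.

Let $\mathcal J=\{j:|x_j|<1\}$ and $\nu_j=\operatorname{tr}(Y^2Q_j^+)>0$. For $h$ supported on $\mathcal J$, define the positive semidefinite quadratic form

$$
\psi(h)=\Big\|Y\sum_jh_j\big(Q_j^--2\theta x_jQ_j^+\big)Y^{1/2}\Big\|_F^2 .
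$$

If also $h\in\mathcal V'$, the coefficient of $t^2$ in $\Phi(x+th,\lambda)$ is nonnegative. Expanding the inverse shows that this means

$$
\psi(h)\ge\theta\sum_j\nu_jh_j^2 .
$$

Such $h$ form a space of dimension at least $|\mathcal J|-k$. Taking the trace of $\psi$ with respect to the weights $\nu_j$, we obtain

$$
\sum_{j\in\mathcal J}\psi(e_j)/\nu_j\ge\theta(|\mathcal J|-k).
$$

On the other hand, $Q_j^--2\theta x_jQ_j^+=(Q_j^+)^{1/2}\Omega_j(Q_j^+)^{1/2}$ for a diagonal $\Omega_j$ with $\|\Omega_j\|\le2$. So $\psi(e_j)\le4\nu_j\operatorname{tr}(YQ_j^+)$. The sum above is therefore at most $4\operatorname{tr}Y\le8d/\theta$, which proves (7).

*Step 2.* Start from $w=\mathbf 1$, and repeat the following while $t:=\operatorname{nnz}(w)-k$ exceeds $t_0:=180^2d/\delta^2$. Apply Step 1 on the support of $w$, with

$$
Q_j=\tfrac12w_jP_j,\qquad\theta=4\sqrt{d/t},\qquad\mathcal V'=\{x:(w_jx_j)_j\in\mathcal V\}.
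$$

At least $t/2$ coordinates of $x$ equal $\pm1$. After replacing $x$ by $-x$ if necessary, at least $t/4$ of them equal $-1$. Replace each $w_j$ by $w_j(1+x_j)$.

This update keeps $w\ge0$ and $w-\mathbf 1\in\mathcal V$, and it reduces $t$ to at most $3t/4$. It changes $\sum_jw_jP_j$ by at most $24\sqrt{d/t}$ in norm. At every stage, the accumulated change is at most

$$
\frac{24\sqrt{d/t_0}}{1-\sqrt{3/4}}\le\delta .
$$

In particular $\sum_jw_jP_j\preceq2I$ throughout, so Step 1 is always applicable. □

For an $m\times m$ matrix $T$, we write $\overline T=H^{-1/2}TH^{-1/2}$. Note that $\|EM^{-1}\|_H=\|\overline E\,\overline M^{-1}\|$.

**Lemma 4.2 (Few small singular values).** *Suppose that (4) holds and that at most $k$ singular values of $\overline M$ are less than $c\in(0,1]$. Then there are $\varepsilon$-accurate weights $w\ge0$ with*

$$
\operatorname{nnz}(w)\le km+O\big(m/(c\varepsilon)^2\big).
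$$

*Proof.* By (4),

$$
P_j:=\begin{bmatrix}4H_j&M_j\\M_j^T&4H_j\end{bmatrix}\succeq0,\qquad
\operatorname{diag}(H,H)\preceq\sum_jP_j\preceq7\operatorname{diag}(H,H).
$$

We require $\overline Ev=0$ for each right singular vector $v$ of $\overline M$ whose singular value is less than $c$. These are at most $km$ homogeneous linear equations on $w-\mathbf 1$. Lemma 4.1 with $d=2m$ and $\delta=c\varepsilon/14$ gives $\|\overline E\|\le7\delta$.

In the singular value decomposition of $\overline M^{-1}$, the matrix $\overline E$ annihilates all terms that come from singular values less than $c$. So $\|\overline E\,\overline M^{-1}\|\le7\delta/c=\varepsilon/2$, and Lemma 2.2 applies. □

**Theorem 4.1 (Upper bounds).** *Let $m\ge1$ and $0<\varepsilon<1$. With absolute constants, the following hold.*

*(a) If $\gamma<4/5$, then $K_\infty(m,\gamma,\varepsilon)=O\big(m/(\sigma\varepsilon)^2\big)$.*

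*(b) $K_\infty(m,4/5,\varepsilon)\le\binom m2+O(m/\varepsilon^2)$.*

*(c) If $\beta<1$, then $K_F(m,\beta,\varepsilon)=O\big(m/((1-\beta)\varepsilon)^2\big)$.*

*(d) If $\gamma<4/5$, every instance in $\mathcal N_\infty(\gamma)$ has $\varepsilon$-accurate weights in $\{0,1\}^q$ that omit $\lfloor\sigma\varepsilon q/(6m)\rfloor$ blocks.*

*Proof.* For $S=\sum_iz_iS_i$, we have $z^TMz=\phi(S,S)$ and $z^THz=\|S\|_F^2$.

(a) By Lemma 3.2(a), $\operatorname{symm}(\overline M)\succeq\sigma I$. So no singular value of $\overline M$ is less than $\sigma$, and Lemma 4.2 applies with $k=0$.

(b) By Lemmas 3.1(b) and 3.2(a), the matrices $P_j=\operatorname{symm}(M_j)$ are positive semidefinite and nonzero, and their sum $P$ is positive definite. We require

$$
R:=H^{-1/2}EM^{-1}H^{1/2}
$$

to be symmetric. These are $\binom m2$ homogeneous linear equations on $w-\mathbf 1$. Apply Lemma 4.1 with $d=m$ and $\delta=\varepsilon/2$.

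The last step is in the spirit of [4, Lemma 3.3]. Since $R$ is symmetric, $\|R\|=|\zeta|$ for a real eigenvalue $\zeta$ of $EM^{-1}$. Take a real $z\ne0$ with $Ez=\zeta Mz$. Then

$$
|\zeta|=\frac{|z^TEz|}{z^TMz}=\frac{\big|\sum_j(w_j-1)z^TP_jz\big|}{z^TPz}\le\frac\varepsilon2,
$$

and Lemma 2.2 applies.

(c) Let $c=(1-\beta)/2$. By Lemma 3.2(b), $v^T\overline Mv\ge c\|v\|^2$ on a subspace of codimension at most $c^{-2}$. This subspace meets the span of the right singular vectors with singular values less than $c$ only in $0$. So Lemma 4.2 applies with $k\le c^{-2}$.

(d) The nonnegative numbers $\operatorname{tr}\overline{H_j}$ sum to $m$. Omit the $\lfloor\sigma\varepsilon q/(6m)\rfloor$ blocks for which they are smallest. The sum of the omitted $H_j$ is then at most $(\sigma\varepsilon/6)H$ in the semidefinite order. By (4), $\|\overline E\|\le\sigma\varepsilon/2$. Since $\|\overline M^{-1}\|\le1/\sigma$, Lemma 2.2 applies. □

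For the HKM direction, $\phi(S,S')$ is replaced by $\operatorname{tr}(SWS')$. This form also gives (4), and $\operatorname{tr}(SWS)\ge(1-\gamma)\|S\|_F^2$. So $O(m/((1-\gamma)\varepsilon)^2)$ blocks suffice for every $\gamma<1$, as also follows from [13].

Part (c) holds although the AHO matrix can be arbitrarily close to singular in $\mathcal N_F(\beta)$ when $\beta\ge19/20$. Indeed, $W=\operatorname{diag}(\omega,1)$ and $G=\begin{bmatrix}3&-2\\1&0\end{bmatrix}$ give $\phi(S,S)=40\omega-2$. Conversely, $M$ is always nonsingular in $\mathcal N_\infty(4/5)$, and yet the count there will turn out to be quadratic. The block count is thus a different question from the existence of the direction.

## 5 Lower Bounds

We use two constructions. Lemma 5.1 attaches a simplex to each of $\lfloor m/2\rfloor$ coordinates, and it gives the dependence on $\varepsilon$ and $\sigma$. Lemma 5.2 produces matrices that cancel only when all their weights agree, and it gives the exact quadratic terms. Theorems 5.1–5.3 then complete the proof of (1). Theorems 5.4 and 5.5 treat high accuracy in Frobenius-norm neighborhoods and the unweighted scheme.

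**Lemma 5.1 (Similar to Ivanov et al. [17], Theorem 1.8).** *Consider a template with $\Gamma_{11}=\Gamma_{22}=1$, $B_{11},B_{22}>0$, and $\chi:=|B_{21}|/B_{11}>0$. For every $m\ge2$, there is an instance made of its copies with the following property. If $\|EM^{-1}\|_H\le\delta$ for some $0<\delta\le1/2$, then*

$$
\operatorname{nnz}(w)\ge\frac1{24}\min\Big\{m^2,\ \frac{\chi^2m}{\delta^2}\Big\}.
$$

*Proof.* Let $p=\lfloor m/2\rfloor$ and $d=m-p$. In the span of the last $d$ coordinate vectors, let $f_0,\dots,f_d$ be the unit vertices of a regular simplex. Thus

$$
f_l^Tf_{l'}=-\frac1d\quad(l\ne l'),\qquad\sum_lf_l=0,\qquad\sum_lf_lf_l^T=\frac{d+1}dI_d .
$$

Take one copy along $(e_i,f_l)$ for each $1\le i\le p$ and $0\le l\le d$. By (6),

$$
M=(d+1)\operatorname{diag}\Big(B_{11}I_p,\ \frac pdB_{22}I_d\Big),\qquad
H=(d+1)\operatorname{diag}\Big(I_p,\ \frac pdI_d\Big).
$$

Fix $i\le p$. Put $x_l=w_{il}/(d+1)$ and $k_i=\operatorname{nnz}(x)$. The $i$-th column of $H^{-1/2}EM^{-1}H^{1/2}$ is

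$$
\Big(\sum_lx_l-1\Big)e_i+\frac{B_{21}}{B_{11}}\sqrt{\frac dp}\,\sum_lx_lf_l .
$$

Its two parts are orthogonal, and its norm is at most $\delta$. Hence $\sum_lx_l\ge1/2$ and $\|\sum_lx_lf_l\|\le\delta/\chi$. By the Cauchy–Schwarz inequality,

$$
\Big\|\sum_lx_lf_l\Big\|^2=\frac{d+1}d\sum_lx_l^2-\frac1d\Big(\sum_lx_l\Big)^2\ge\Big(\frac1{k_i}-\frac1d\Big)\Big(\sum_lx_l\Big)^2 .
$$

Therefore $1/k_i\le1/d+4\delta^2/\chi^2$, so $k_i\ge\frac12\min\{d,\ \chi^2/(4\delta^2)\}$. Sum over $i$, using $p\ge m/3$ and $d\ge m/2$. □

We call matrices $F_0,\dots,F_N$ a *circuit* if the kernel of $w\mapsto\sum_jw_jF_j$ is exactly $\mathbb R\mathbf 1$. All norms on $\mathbb R^{N+1}/\mathbb R\mathbf 1$ are equivalent. So each circuit has a constant $c_1$ such that

$$
\max_{j,l}|w_j-w_l|\le c_1\Big\|\sum_jw_jF_j\Big\|\qquad\text{for all } w. \tag{8}
$$

Below, *generic* means outside the zero set of a nonzero polynomial. Finitely many generic conditions can be imposed at once.

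**Lemma 5.2 (Circuits).** *Let $F(u,\xi)$ be a matrix-valued polynomial map that is linear in $\xi$, and suppose that its values span a space of dimension $N\ge1$. For generic $(u_j,\xi_j)$, $j=0,\dots,N$, the $\xi_j$ can be multiplied by nonzero scalars so that the $F(u_j,\xi_j)$ form a circuit.*

*Proof.* In a basis of the span, the determinant of any $N$ of the matrices is a nonzero polynomial in the parameters. So generically any $N$ of them are independent. The linear dependence among all $N+1$ is then unique up to scale, and none of its coefficients is zero. Absorb these coefficients into the $\xi_j$. □

**Theorem 5.1 (Below the critical radius).** *Let $m\ge2$ and $0<\varepsilon\le1/4$. There is an absolute constant $c_0>0$ such that, for $\gamma<4/5$ and $\beta<1$,*

$$
K_\infty(m,\gamma,\varepsilon)\ge c_0\min\Big\{m^2,\frac m{(\sigma\varepsilon)^2}\Big\},\qquad
K_F(m,\beta,\varepsilon)\ge c_0\min\Big\{m^2,\frac m{\varepsilon^2}\Big\}.
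$$

*Proof.* By Lemma 2.2, accurate weights satisfy the hypothesis of Lemma 5.1 with $\delta=2\varepsilon$. The scalar template has $\chi=1$, and its copies have $W=I$. This proves the bound for $K_F$, and also the bound for $K_\infty$ when $\sigma>1/100$. If $0<\sigma\le1/100$, use Lemma 3.3 with $\rho=\sigma$. It gives $\chi\ge1/(11\sigma)$. □

**Theorem 5.2 (At the critical radius).** *For $m\ge3$ and $0<\varepsilon\le1/4$,*

$$
K_\infty(m,4/5,\varepsilon)\ge\binom m2+1+\frac1{24}\min\Big\{(m-1)^2,\ \frac{m-1}{4\varepsilon^2}\Big\}.
$$

*Proof.* We use the template of Lemma 3.4(a), and we choose $L$ last. A copy along $(u_j,v_j)$ has

$$
M_j=u_ju_j^T+v_jv_j^T+LF_j,\qquad F_j=u_jv_j^T-v_ju_j^T,\qquad H_j=h_1u_ju_j^T+h_2v_jv_j^T .
$$

The instance consists of two groups of copies.

For the group $\mathcal D$, take the vectors $e_i,f_l$ of Lemma 5.1 in dimension $m-1$, extended by a zero last coordinate. Use one copy along $(e_i+f_l,\,0)$ for each pair. On $\mathbb R^{m-1}$, these copies have the same $M_j$ as the instance of Lemma 5.1 for the scalar template. Denote their sum on that space by $Y\in\mathcal S^{m-1}_{++}$. In the scalar instance, both the Schur complement matrix and the Hessian equal $Y$.

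For the group $\mathcal C$, apply Lemma 5.2 to $F(u,v)=uv^T-vu^T$, whose values span the skew-symmetric matrices. We obtain a circuit of $\binom m2+1$ matrices. Since $\binom m2+1\ge m$, we may assume that its vectors $u_j$ span $\mathbb R^m$.

The circuit property survives if all its vectors are multiplied by $\operatorname{diag}(tI_{m-1},1)$ with $t>0$. It also survives if all $v_j$ are multiplied by a common positive number. Taking these two factors small, in this order, we arrange that

$$
\sum_{\mathcal C}(u_j^Tz)^2\le\frac\varepsilon{40}\,z^TYz\quad(z\in\mathbb R^{m-1}\times\{0\}),\qquad
\sum_{\mathcal C}v_jv_j^T\preceq\sum_{\mathcal C}u_ju_j^T . \tag{9}
$$

Since the $F_j$ sum to zero, $M=\sum_j(u_ju_j^T+v_jv_j^T)$. This matrix is positive definite and independent of $L$. By (9),

$$
\tfrac12h_1M\preceq H\preceq h_1M .
$$

So the operator norms defined by $H$ and by $M$ differ by a factor of at most $\sqrt2$. For $\varepsilon$-accurate weights, Lemma 2.2 now gives

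$$
\|M^{-1/2}EM^{-1/2}\|\le\frac{\sqrt2\,\varepsilon}{1-\varepsilon}\le1.9\,\varepsilon<\frac12 . \tag{10}
$$

We first show that all of $\mathcal C$ is active. The skew-symmetric part of $E$ is $L\sum_{\mathcal C}w_jF_j$, and by (10) its norm is at most $\|M\|$. Choose $L>2c_1\|M\|$, where $c_1$ is the constant in (8) for the rescaled circuit. Then any two weights in $\mathcal C$ differ by less than $1/2$.

Only $\mathcal C$ contributes to the $(m,m)$ entries, and its contributions are nonnegative. Hence $\widehat M_{mm}/M_{mm}$ is a convex combination of the weights in $\mathcal C$. By (10), it lies in $(1/2,3/2)$. Thus

$$
0<w_j<2\qquad\text{for every } j\in\mathcal C .
$$

We next count the active blocks of $\mathcal D$. Let $z\in\mathbb R^{m-1}\times\{0\}$. By (9), (10), and $|w_j-1|<1$ on $\mathcal C$,

$$
\Big|\sum_{\mathcal D}(w_j-1)(u_j^Tz)^2\Big|
\le\Big(1.9\,\varepsilon\Big(1+\frac\varepsilon{20}\Big)+\frac\varepsilon{20}\Big)z^TYz\le2\varepsilon\,z^TYz .
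$$

So the weights of $\mathcal D$ satisfy the hypothesis of Lemma 5.1 for the scalar template, in dimension $m-1$ and with $\delta=2\varepsilon$. Adding the counts for the two groups proves the theorem. □

**Theorem 5.3 (Above the critical radius).** *For $m\ge2$, $4/5<\gamma<1$, and every $0<\varepsilon<1$,*

$$
K_\infty(m,\gamma,\varepsilon)=m^2 .
$$

*Proof.* By (3), only the lower bound is needed. For the template of Lemma 3.4(b), a copy along $(u,v)$ contributes

$$
N(u,v)=(1+s)uv^T+(1-s)vu^T,\qquad \operatorname{tr}N(u,v)=2u^Tv .
$$

The matrices $N(u,v)$ with $u\perp v$ span all matrices of trace zero. Indeed, since $s\ne0$, the matrix $uv^T$ is a linear combination of $N(u,v)$ and $N(v,u)$. The matrices $e_ie_l^T$ and $(e_i+e_l)(e_i-e_l)^T$ with $i\ne l$ then suffice.

Apply Lemma 5.2 to $F(u,\xi)=N(u,\xi u)$, where $\xi$ is a skew-symmetric matrix. For $u\ne0$, the vector $\xi u$ ranges over $u^\perp$, so the span has dimension $m^2-1$. We obtain a circuit of $m^2$ matrices $F_j=N(u_j,v_j)$ of trace zero.

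Generically, the $m^2$ matrices $u_ju_j^T$ span $\mathcal S^m$. Hence there are real numbers $t_j$ with $2\sum_jt_ju_ju_j^T=I$. For $\eta>0$, take the copies along $(u_j,\ v_j+\eta t_ju_j)$. Then

$$
M_j=F_j+2\eta t_ju_ju_j^T,\qquad M=\eta I .
$$

As $\eta\to0$, the matrix $H$ tends to a positive definite limit, because $\Gamma\succ0$ and the $u_j$ span $\mathbb R^m$. In the rest of the proof, the constants in $O(\cdot)$ are independent of $\eta$ and $w$.

By Lemma 2.2, accurate weights satisfy

$$
\|\widehat M\|=O(\eta),\qquad\operatorname{tr}\widehat M>\eta m/2 . \tag{11}
$$

Suppose that one weight is zero. Then (8) gives

$$
\|w\|_\infty\le c_1\Big\|\widehat M-2\eta\sum_jw_jt_ju_ju_j^T\Big\|\le O(\eta)+O(\eta)\|w\|_\infty .
$$

So $\|w\|_\infty=O(\eta)$, and

$$
\operatorname{tr}\widehat M=2\eta\sum_jw_jt_j\|u_j\|^2=O(\eta^2).
$$

For small $\eta$, this contradicts (11). Thus all $m^2$ blocks are active. □

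Together with (3) and Theorem 4.1, Theorems 5.1–5.3 prove (1).

The corrector criterion of [11] uses a tolerance that shrinks like $\sqrt\tau$, so the range of very small $\varepsilon$ is also of interest. There the two directions differ even in the narrowest neighborhoods. The HKM terms are symmetric, so Carathéodory's theorem bounds the HKM count by $m(m+1)/2$ at every accuracy.

**Theorem 5.4 (High accuracy in narrow neighborhoods).** *Let $m\ge2$, $0<\beta<1$, and $0<\varepsilon<\beta/(60m^3)$. Then $K_F(m,\beta,\varepsilon)=m^2$. The bound is attained by an instance in which $H$ is a multiple of $I$, the condition number of $M$ is at most $2$, and $m$ weighted blocks reproduce the HKM matrix exactly.*

*Proof.* Put $\kappa=\beta/m$, and take the template with

$$
Z=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad W=\operatorname{diag}(1,1+\kappa),\qquad
D_1=e_1e_1^T,\qquad D_2=\frac{e_1e_2^T+e_2e_1^T}{\sqrt{2+\kappa}} .
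$$

The matrices $G$ of Lemma 3.1 for $D_1$ and $D_2$ are $\begin{bmatrix}1/2&1/8\\-1/8&0\end{bmatrix}$ and $D_2/2$. Hence

$$
B=\begin{bmatrix}1&t\\0&1\end{bmatrix},\qquad t=-\frac\kappa{4\sqrt{2+\kappa}},\qquad\frac\kappa7\le|t|\le\kappa .
$$

The matrix $\Gamma$ is diagonal, and the HKM counterpart $(\operatorname{tr}D_kWD_l)_{kl}$ of $B$ is $I$.

Take a copy along $(e_i,e_l)$, with weight $w_{il}$, for every ordered pair $i\ne l$. Add a scalar copy along $(e_i,0)$, with weight $w_{ii}$, for every $i$. These $m^2$ blocks lie in $\mathcal N_F(\beta)$, and $H$ is a multiple of $I$. Moreover,

$$
M=(2m-1)I+t(\mathbf 1\mathbf 1^T-I)
$$

has its eigenvalues in $[2m-2,\,2m]$. The HKM matrix is $(2m-1)I$, and the $m$ scalar blocks with weight $2m-1$ reproduce it.

For accurate AHO weights, Lemma 2.2 gives $\|E\|\le4m\varepsilon$. Since $E_{il}=t(w_{il}-1)$ for $i\ne l$, we have

$$
|w_{il}-1|\le28m^2\varepsilon/\beta<1 .
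$$

Also $E_{ii}=w_{ii}-1+\sum_{l\ne i}(w_{il}+w_{li}-2)$, so $|w_{ii}-1|\le60m^3\varepsilon/\beta<1$. Thus no weight is zero. □

Finally, we return to the unweighted reduced equation of [11]. The following lower bound holds for each right-hand side separately. It therefore covers rules that inspect $r$, and it shows that the range of $\gamma$ in Theorem 4.1(d) cannot be enlarged.

**Theorem 5.5 (No unweighted reduction).** *For every $q\ge2$ and $0<\eta<1$, there is an instance in $\mathcal N_\infty(4/5)$ with $m=2$ and $q$ blocks of order three that has the following property. For every $w\in\{0,1\}^q$ other than $0$ and $\mathbf 1$, the matrix $\widehat M$ is nonsingular and*

$$
\|H^{-1/2}(M\widehat M^{-1}r-r)\|\ge(1-\eta)\|H^{-1/2}r\|\qquad\text{for all } r .
$$

*Proof.* Use Lemma 3.4(a) with $L\ge2q/\eta$. Take $q-1$ copies along $(e_1,e_2)$ and one along $(\sqrt{q-1}\,e_2,\ \sqrt{q-1}\,e_1)$. The first $q-1$ terms equal $I+LJ$, and the last equals $(q-1)(I-LJ)$. So

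$$
M=2(q-1)I,\qquad H=(q-1)(h_1+h_2)I .
$$

Every nonempty proper subset of the blocks gives $\widehat M=\alpha I+kLJ$, where $\alpha$ is real and $k$ is a nonzero integer. Hence $\|\widehat M^{-1}\|\le1/L$ and $\|M\widehat M^{-1}\|_H\le\eta$. The triangle inequality completes the proof. □

## 6 Conclusions

We determined the worst-case number of weighted blocks that a reduced AHO Schur complement matrix needs in order to serve all right-hand sides. In a Frobenius-norm neighborhood of fixed radius, such as the one used by Park [11], order $m$ blocks are necessary and sufficient at fixed accuracy $\varepsilon\le1/4$. At sufficiently high accuracy, exactly $m^2$ are needed. In spectral-norm neighborhoods, the linear bound extends to every radius below $4/5$ and no further. Half of the dimension bound is asymptotically necessary at that radius, and all of it is necessary beyond.

Lemma 4.2 also describes the hard instances. To need order $m^2$ blocks at fixed accuracy, an instance must have order $m$ singular values of $H^{-1/2}MH^{-1/2}$ of size $O(m^{-1/2})$. Whether a long-step AHO method can encounter such iterates repeatedly is not decided here. A second question for future study is whether the weights of Theorem 4.1(a) and (c) can be found at a lower cost than assembling $M$.

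## References

[1] Alizadeh, F., Haeberly, J.P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results. SIAM J. Opt. **8**(3), 746–768 (1998)

[2] Helmberg, C., Rendl, F., Vanderbei, R.J., Wolkowicz, H.: An interior-point method for semidefinite programming. SIAM J. Opt. **6**(2), 342–361 (1996)

[3] Kojima, M., Shindoh, S., Hara, S.: Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. SIAM J. Opt. **7**(1), 86–125 (1997)

[4] Monteiro, R.D.C.: Primal-dual path-following algorithms for semidefinite programming. SIAM J. Opt. **7**(3), 663–678 (1997)

[5] Monteiro, R.D.C.: Polynomial convergence of primal-dual algorithms for semidefinite programming based on the Monteiro and Zhang family of directions. SIAM J. Opt. **8**(3), 797–812 (1998)

[6] Monteiro, R.D.C., Zanjácomo, P.R.: A note on the existence of the Alizadeh–Haeberly–Overton direction for semidefinite programming. Math. Prog. **78**, 393–396 (1997)

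[7] Todd, M.J., Toh, K.C., Tütüncü, R.H.: On the Nesterov–Todd direction in semidefinite programming. SIAM J. Opt. **8**(3), 769–796 (1998)

[8] Potra, F.A., Sheng, R.: Superlinear convergence of a predictor-corrector method for semidefinite programming without shrinking central path neighborhood. Tech. Rep. 91, Department of Mathematics, Univ. of Iowa (1996)

[9] Tits, A.L., Absil, P.A., Woessner, W.P.: Constraint reduction for linear programs with many inequality constraints. SIAM J. Opt. **17**(1), 119–146 (2006)

[10] Park, S., O'Leary, D.P.: A polynomial time constraint-reduced algorithm for semidefinite optimization problems. J. Opt. Theory Appl. (2015)

[11] Park, S.: A constraint-reduced algorithm for semidefinite optimization problems using HKM and AHO directions. Preprint (2015). URL https://optimization-online.org/2015/05/4922/

[12] Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**(6), 1704–1721 (2012)

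[13] de Carli Silva, M.K., Harvey, N.J.A., Sato, C.M.: Sparse sums of positive semidefinite matrices. arXiv:1107.0088 (2011)

[14] Reis, V., Rothvoss, T.: Linear size sparsifier and the geometry of the operator norm ball. In: Proc. ACM-SIAM Symposium on Discrete Algorithms (2020)

[15] Lau, L.C., Wang, R., Zhou, H.: Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146 (2024)

[16] Friedland, O.: Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917 (2026)

[17] Ivanov, G., Naszódi, M., Polyanskii, A.: Approximation of the average of some random matrices. arXiv:1909.08316 (2019)

[18] Monteiro, R.D.C., Tsuchiya, T.: Polynomial convergence of a new family of primal-dual algorithms for semidefinite programming. SIAM J. Opt. **9**(3), 551–577 (1999)
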